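# The cost of estimating an error density with Gaussian tails in deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on the real line is estimated from $n$ observations with additive error. The error law is learned from a second sample of size $m$, with $\log m/\log n\to\mu\in(0,\infty)$. The target lies in a ball of the Hilbert scale generated by $\exp(|\omega|^\nu)$, $0<\nu\le2$. Standard estimators give up the frequencies at which the error characteristic function is below $m^{-1/2}$. We show that, when the error density and its characteristic function both have Gaussian decay, the true limit is $m^{-\theta}$, where $\theta>1/2$ is given by an obstacle problem. We determine the logarithm of the minimax risk to first order, both over a class with known Gaussian decay and a known tail bound, and locally when only supersmoothness is known. At the normal law the local exponent satisfies $0.576<\theta\le2/\pi$. For $\nu<2$, the known-error exponent is therefore attainable there from a threshold of $m$ between $n^{\pi/4}$ and $n^{0.868}$, whereas division by the empirical characteristic function requires $m\ge n^{1-o(1)}$.

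*Keywords:* deconvolution, estimated operator, Hilbert scale, minimax lower bound, obstacle problem.

*JEL Classification:* C14.

## 1 Introduction

In the measurement error model $Y=X+\varepsilon$, with $X$ and $\varepsilon$ independent, the density of interest $f_X$ solves

$$f_Y=f_X\star f_\varepsilon .\tag{1.1}$$

The operator in this inverse problem is rarely known. We suppose that two independent iid samples are available, $Y_1,\dots,Y_n$ from $f_Y$ and $\varepsilon_1,\dots,\varepsilon_m$ from $f_\varepsilon$, and we ask how the second sample limits the accuracy.

Johannes, Van Bellegem, and Vanhems (2007), henceforth JVV, bound the risk of such problems in Hilbert scales. The estimated operator enters their bound through the largest pointwise error of the estimated characteristic function, which is of order $m^{-1/2}$. Their Remark 3.1 suggests that the bound is optimal whenever its inputs are. Their Section 4.1 ends with the example of a Cauchy density observed with Gaussian error, treated in the scale generated by $\exp(|\omega|^\nu)$. If the target has smoothness $p$, the loss has index $s$ and $\nu<2$, the term due to the error sample is

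$$\exp\{-(p-s+o(1))(\log m)^{\nu/2}\}.\tag{1.2}$$

It reflects the loss of all frequencies at which the characteristic function is smaller than $m^{-1/2}$.

This threshold runs through the literature. The model was studied by Diggle and Hall (1993). Neumann (1997) truncates at $m^{-1/2}$ and proves a lower bound for ordinary smooth errors. Comte and Lacour (2011) and Kappus and Mabon (2014) give adaptive versions. The results closest to ours are the lower bounds of Johannes (2009), over classes defined by the modulus of the characteristic function, and those of Johannes and Schwarz (2013). The latter show that the threshold is exact on the circle for general weights, provided the class contains a density bounded away from zero. For a known error law, sharp results are due to Butucea and Tsybakov (2008).

We show that the threshold is not the right one for errors with Gaussian tails, the normal law included. In (1.2), $\log m$ can be replaced by $2\theta\log m$ for a constant $\theta>1/2$ that we characterize, and by no larger multiple. The reason is that two error laws compatible with the data have characteristic functions that are close in the complex plane. Both are also very small at high real frequencies. Analyticity carries this smallness back to lower frequencies.

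Several ideas are borrowed. Two hypotheses with a common $f_Y$ are used as in Neumann (1997), and the role of the Hellinger modulus comes from Donoho and Liu (1991). Meister (2007) uses analytic continuation of the transform of the target, and Batenkov, Demanet, and Mhaskar (2019) obtain sharp extrapolation rates from potential theory. We pass from subharmonic to entire functions by the theorem of Ohsawa and Takegoshi (1987), in the manner of Demailly (1992).

Section 2 defines the classes and the obstacle problem, and bounds $\theta$ explicitly. Section 3 gives matching upper and lower risk bounds. Section 4 returns to the estimator and the example of JVV. All proofs are in the appendix.

## 2 Hilbert scales and error classes

### 2.1 Definition

Write $\mathcal Ff(\omega)=\int e^{i\omega x}f(x)\,dx$. Fix $0<\nu\le2$, $0\le s<p$ and $\rho>0$, and put

$$b(\omega)=e^{|\omega|^\nu},\qquad \|f\|_s^2=\frac1{2\pi}\int b^s|\mathcal Ff|^2,\qquad q=p-s .$$

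The target belongs to the set $\mathcal S$ of densities with $\|f\|_p\le\rho$.

Fix $d>0$. The supersmooth class $\mathcal E$ consists of the densities $f$ for which there exist $\tau,\beta>0$ with

$$\big|\log|\mathcal Ff(\omega)|+\tau|\omega|^\beta\big|\le d\log(2+|\omega|)\quad\text{for all }\omega\in\mathbb R.\tag{2.1}$$

Fix also $L\ge1$. For $\sigma>1$, the class $\mathcal E_\sigma$ consists of the densities that satisfy (2.1) with $(\tau,\beta)=(1/2,2)$ and obey $f(x)\le Le^{-x^2/(2\sigma^2)}$.

A continuous positive density $f_0$ is *of Gaussian type $\sigma\ge1$* if it satisfies (2.1) with $(\tau,\beta)=(1/2,2)$ and a constant $d_0<d$ in place of $d$, and

$$\log f_0(x)\sim-x^2/(2\sigma^2)\quad\text{as }|x|\to\infty .$$

**Example 2.1.** Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Then $\phi_1$ is of Gaussian type 1 and lies in every $\mathcal E_\sigma$. For $\sigma>1$ and $0<c<1-2^{-d}$, the contaminated normal density $(1-c)\phi_1+c\phi_\sigma$ is of Gaussian type $\sigma$ and lies in $\mathcal E_\sigma$.

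### 2.2 Connection to an obstacle problem

We treat a global case (G), with $\sigma>1$, and a local case (L), with $\sigma\ge1$. A subharmonic function $v$ on $\mathbb C$ is *admissible* if, for all real $x$ and $y$,

$$\begin{aligned}
\text{(G)}\quad&v(x+iy)\le\min\{\sigma^2y^2-\tfrac12,\ \tfrac12\sigma^2y^2\},&&v(x)\le-\Pi(x):=-\tfrac12x^2;\\
\text{(L)}\quad&v(x+iy)\le\sigma^2y^2-\tfrac12,&&v(x)\le-\Pi(x):=-\min\{\tfrac12x^2,1\}.
\end{aligned}$$

In either case let $U$ be the pointwise supremum of the admissible functions, and set

$$T=\min\{t\ge0:U(t)\ge-t^2/2\},\qquad\theta=T^2/2,\qquad e(q)=\min_{0\le t\le T}\{(q-1)t^2-2U(t)\}.$$

Thus $T$ is the first point at which $U$ touches the obstacle on the real line. Subscripts $G$ and $L$ distinguish the two cases.

**Proposition 2.1.** *The function $U$ is admissible and the minima above exist. Let $\alpha=\arcsin(1/(\sqrt2\sigma))$, and let $\gamma$ be the positive root of $\gamma\coth\gamma=\frac12+\sigma^2\sinh^2\gamma$.*

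*(i) For $\sigma\ge1$,*

$$\frac12<1-\frac{\tanh\gamma}{2\gamma}\le\theta_L(\sigma)\le\frac{\tan\alpha}{2\alpha}.$$

*In particular $0.5765<\theta_L(1)\le2/\pi$, and $\theta_L(\sigma)=\frac12+\frac1{12\sigma^2}+O(\sigma^{-4})$ as $\sigma\to\infty$.*

*(ii) For $\sigma>1$ and $\alpha'=\arcsin(1/\sigma)$,*

$$\frac{\tan\alpha}{2\alpha}\le\theta_G(\sigma)\le\frac{\tan\alpha'}{2\alpha'},$$

*and $\theta_G(\sigma)\to\infty$ as $\sigma\downarrow1$.*

The last statement reflects the uncertainty principle of Hardy (1933), for which $\sigma=1$ is critical.

## 3 Main results

Throughout, $n,m\to\infty$ with $\log m/\log n\to\mu\in(0,\infty)$. In each of the cases (G) and (L), put

$$I=\begin{cases}q\,(1\wedge2\theta\mu)^{\nu/2},&0<\nu<2,\\[2pt] \dfrac{q}{p+1}\wedge\mu\,e(q),&\nu=2.\end{cases}$$

The estimator first fits an error law in a distance that is sensitive to the tails. For probability laws, identified with their densities when these exist, let

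$$D(P,P')=\sup_{J\text{ half-line}}\big|\sqrt{P(J)}-\sqrt{P'(J)}\big|,\qquad \mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Then $D\le\mathsf H$. Let $P_m$ be the empirical law of the errors. Given a class $\mathcal C$, choose $\hat f_\varepsilon\in\mathcal C$ with

$$D(\hat f_\varepsilon,P_m)\le\inf_{g\in\mathcal C}D(g,P_m)+m^{-1/2}.$$

Taking the first such element of a fixed countable $\mathsf H$-dense subset makes the choice measurable.

Let $\hat\lambda=\mathcal F\hat f_\varepsilon$, let $\hat\psi_Y$ be the empirical characteristic function of the $Y_i$, and define

$$\mathcal F\tilde f=\frac{\hat\psi_Y}{\hat\lambda}\,\mathbb 1\{|\hat\lambda|^2\ge b^p/n\},\qquad \hat f_{\mathcal C}=\frac{\tilde f}{1\vee(\|\tilde f\|_s/\rho)}.\tag{3.1}$$

There is no truncation at $m^{-1/2}$.

### 3.1 Risk bound when the tails are known

**Theorem 3.1.** *For every $\sigma>1$,*

$$\inf_{\hat f}\ \sup_{f_X\in\mathcal S,\ f_\varepsilon\in\mathcal E_\sigma}\mathbb E\|\hat f-f_X\|_s^2=\exp\{-(I_G+o(1))(\log n)^{\nu/2}\},$$

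*where the infimum is over all estimators based on the two samples. The rate is attained by (3.1) with $\mathcal C=\mathcal E_\sigma$.*

### 3.2 Risk bound when the tails are unknown

Suppose now that one knows only that $f_\varepsilon\in\mathcal E$. Neither $\tau$, nor $\beta$, nor any tail bound is given. We measure the difficulty at $f_0$ by the risk over

$$\mathcal N_m(f_0)=\{f\in\mathcal E:\mathsf H^2(f,f_0)\le1/m\}.$$

**Theorem 3.2.** *For every $f_0$ of Gaussian type $\sigma\ge1$,*

$$\inf_{\hat f}\ \sup_{f_X\in\mathcal S,\ f_\varepsilon\in\mathcal N_m(f_0)}\mathbb E\|\hat f-f_X\|_s^2=\exp\{-(I_L+o(1))(\log n)^{\nu/2}\}.$$

*The rate is attained by (3.1) with $\mathcal C=\mathcal E$, which depends on neither $f_0$ nor $\sigma$.*

**Remark 3.1.** (i) We always have $I_L\le q(2\theta_L\mu)^{\nu/2}$. Letting $\sigma\to\infty$ in Example 2.1 shows that no estimator improves on (1.2) uniformly over $\mathcal E$. This agrees with the earlier lower bounds, which do not restrict the tails.

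(ii) The class $\mathcal E_\sigma$ contains small translates of $\phi_1$, so the rate $m^{-1/2}$ for the characteristic function cannot be improved uniformly in $\omega$. Yet for $\nu<2$ and $\mu<1$, Theorem 3.1 improves on (1.2) by a power. Rate-optimal inputs therefore do not make the bound of JVV optimal.

(iii) The theorems give the logarithm of the risk to first order only. We have no closed form for $\theta$. The constants $\nu,p,\rho,d$ are taken as known, and we do not address the computation of $\hat f_\varepsilon$.

## 4 Examples

### 4.1 Division by the empirical characteristic function

Let $\hat\psi_\varepsilon$ be the empirical characteristic function of the errors. The estimator (4.4) of JVV has the form

$$\mathcal F\check f=W\,\hat\psi_Y/\hat\psi_\varepsilon,\qquad|W|\le C_0,\tag{4.1}$$

where $C_0$ is a constant and the weight $W$ may depend on $n$, $m$, the frequency and the error sample. No such weight yields the improvement.

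**Proposition 4.1.** *If $f_\varepsilon$ is of Gaussian type, every estimator of the form (4.1) satisfies*

$$\sup_{f_X\in\mathcal S}\mathbb E\|\check f-f_X\|_s^2\ge\exp\{-(q+o(1))(\log m)^{\nu/2}\}.$$

### 4.2 Targets as smooth as a Cauchy or a normal density

Cauchy densities correspond to $\nu=1$. For every $\nu<2$, the exponent with a known normal error law is $I=q$.

**Corollary 4.2.** *Let $\nu<2$. Over $\mathcal N_m(\phi_1)$, the known-error exponent is attainable if and only if $\mu\ge\mu_0:=1/(2\theta_L(1))$, where*

$$\pi/4\le\mu_0<0.868 .$$

*Over $\mathcal E_\sigma$ the threshold is $1/(2\theta_G(\sigma))<1$, and it tends to zero as $\sigma\downarrow1$. Estimators of the form (4.1) need $\mu\ge1$ in both cases.*

Normal targets correspond to $\nu=2$. Here the gain is polynomial in the risk itself.

**Corollary 4.3.** *Let $\nu=2$. In both theorems the risk is $n^{-q/(p+1)+o(1)}+m^{-e(q)+o(1)}$. If $q\ge1$, then $e(q)=1$. If $q<1$, then $q<e(q)\le1\wedge2\theta q$, whereas estimators of the form (4.1) have maximal risk at least $m^{-q+o(1)}$.*

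## A Proofs of Section 2

Standard facts on subharmonic functions can be found in Ransford (1995). Write $\mathbb D(x,r)$ for a closed disc. Suppose that $x$ is real, that $v$ is subharmonic near $\mathbb D(x,r)$, that $v\le a$ on the real diameter, and that $v\le a+M$ on the disc, with $M\ge0$. Then

$$v(z)\le a+2M|z-x|/r\quad\text{on }\mathbb D(x,r).\tag{A.1}$$

This is the two-constants theorem, since the arc of either half-disc has harmonic measure at most $\frac4\pi\arctan(|z-x|/r)$.

**Proof of Proposition 2.1.**

*Step 1: the envelope.* The function $-\frac12-\frac12\operatorname{Re}z^2$ is admissible in both cases. Hence

$$-\tfrac12-\tfrac12t^2\le U(t)\le-\tfrac12\quad(t\in\mathbb R).\tag{A.2}$$

Apply (A.1) to an admissible $v$, with $r=|z-x|^{1/2}\le1$, $a=-\Pi(x)+|x|r$ and $M=\sigma^2+x^2/2$. Taking the supremum over $v$ gives

$$U(z)\le-\Pi(x)+C(1+x^2)|z-x|^{1/2}\quad(x\in\mathbb R,\ |z-x|\le1).\tag{A.3}$$

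The upper semicontinuous regularization of $U$ is subharmonic. It obeys the planar constraint by continuity of the obstacle, and the real constraint by (A.3). It is therefore admissible and equals $U$. Semicontinuity gives the existence of both minima, since Step 2 shows that the set defining $T$ is not empty.

*Step 2: a hyperbola.* For an arbitrary $\alpha\in(0,\pi/2)$, put

$$c^2=\frac{\tan\alpha}\alpha,\qquad V(x+iy)=\frac{y^2}{2\sin^2\alpha}-\frac12 .$$

The map $z=c\cosh\xi$, $\xi=r+iu$, sends the strip $0<u<\alpha$ conformally onto the region to the right of a branch of a hyperbola, slit along $[c,\infty)$. On the closure of that region set

$$v_\alpha(z)=-\tfrac12\operatorname{Re}z^2+\frac1{4\alpha}\operatorname{Im}(\sinh2\xi-2\xi)=-\tfrac12\operatorname{Re}z^2+\frac{\cosh2r\sin2u-2u}{4\alpha}.$$

Define $v_\alpha$ on the mirror image of the region by $v_\alpha(-z)=v_\alpha(z)$, and put $v_\alpha=V$ elsewhere.

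From $y=c\sinh r\sin u$ and $\operatorname{Re}z^2=\frac{c^2}2(1+\cosh2r\cos2u)$ we obtain

$$\frac{4\sin^2\alpha}{c^2}(V-v_\alpha)=(\cosh2r-1)\sin^2(\alpha-u)+2\sin\alpha\,\{\sin(\alpha-u)\cos u-(\alpha-u)\cos\alpha\}.$$

Both terms are nonnegative, because $\cos\alpha\le\cos(\alpha-u)\cos u$ and $\alpha-u\le\tan(\alpha-u)$. Both vanish to second order at $u=\alpha$. Thus $v_\alpha\le V$, and $v_\alpha$ is $C^1$ across the hyperbola.

Near the open slit, $v_\alpha+\frac12\operatorname{Re}z^2$ is nonnegative, and it vanishes on the slit. So the submean inequality holds there. The tips $\pm c$ are removable. Hence $v_\alpha$ is subharmonic on $\mathbb C$. Since $\sin2u<2u$ and $c^2\cos^2\alpha=\sin(2\alpha)/(2\alpha)<1$,

$$v_\alpha(x)<-x^2/2\quad(|x|<c),\qquad v_\alpha(x)=-x^2/2\quad(|x|\ge c).$$

Now take $\alpha$ and $\alpha'$ as in the proposition. Then $v_\alpha$ is admissible for (L) and $v_{\alpha'}$ is admissible for (G). This proves both upper bounds, and shows that $U(T)=-T^2/2$ in both cases.

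As a function of $\xi$, the difference $U_G-v_\alpha$ is subharmonic in the strip, nonpositive on its boundary, and at most $Ce^{2|r|}$. Since $2<\pi/\alpha$, the Phragmén–Lindelöf principle gives $U_G\le v_\alpha$. Hence $T_G\ge c$, which is the lower bound in (ii).

*Step 3: an ellipse.* The function $\gamma\coth\gamma-\frac12-\sigma^2\sinh^2\gamma$ is strictly decreasing, since $(\gamma\coth\gamma)'\le2\gamma/3$. It is positive near zero and negative when $\sinh\gamma=1$. So its root is unique and satisfies $\cosh\gamma<2$. Put

$$a=\sigma^2\sinh^2\gamma>\tfrac12,\qquad \frac{t_1^2}2=\frac{2a}{1+2a}=1-\frac{\tanh\gamma}{2\gamma},\qquad c=\frac{t_1}{2a}.$$

Then $ac^2=\tanh\gamma/(2\gamma)$. The polynomial $\ell(z)=-1+a(z-t_1-c)^2$ satisfies $\ell(x)+x^2/2=(a+\frac12)(x-t_1)^2$. Hence $\ell\ge-\Pi$ on $\mathbb R$ in case (L).

With $z=t_1+c-c\cosh\xi$ and $0\le r\le\gamma$, define

$$v(z)=\operatorname{Re}\ell(z)-\frac1{4\gamma}\operatorname{Re}(\sinh2\xi-2\xi).$$

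This function is harmonic between the segment $r=0$ and the ellipse $r=\gamma$. It equals $\ell$ on the segment and $-\frac12+ac^2\sin^2u=\sigma^2y^2-\frac12$ on the ellipse. By the maximum principle, $U_L\le v$.

Along $u=0$, the function $v(x)+x^2/2$ vanishes at $r=0$, and its derivative in $r$ is

$$c^2\sinh^2r\,\{(2a+1)\tanh(r/2)-2a\coth\gamma\}.$$

This is negative for $0<r\le\gamma$, because $\tanh(\gamma/2)\tanh\gamma=1-1/\cosh\gamma<\frac12$ and $2a>1$.

So $U_L(x)<-x^2/2$ on $[x_\gamma,t_1)$, where $x_\gamma$ is the left vertex of the ellipse. At that vertex $-\frac12=v(x_\gamma)<-x_\gamma^2/2$, whence $x_\gamma<1$. On $[0,1)$ the same strict inequality follows from (A.2). Thus $T_L\ge t_1$.

For $\sigma=1$, the two sides of the equation for $\gamma$ equal $1.1808\ldots$ and $1.1762\ldots$ at $3/4$. So $\gamma>3/4$, and $\theta_L(1)>1-\frac23\tanh\frac34>0.5765$. As $\sigma\to\infty$, both $\alpha^2$ and $\gamma^2$ equal $1/(2\sigma^2)+O(\sigma^{-4})$. This gives the expansion.

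*Step 4: $\sigma\downarrow1$.* Let $\kappa=\sqrt{\sigma^2-1}\le1$ and $v=U_G+\frac12\operatorname{Re}z^2$. Then $v\le\frac12(x^2+\kappa^2y^2)$, and $v\le0$ on $\mathbb R$.

The four sectors between the real axis and the rays $|x|=\kappa|y|$ have opening less than $\pi/2$. In them Phragmén–Lindelöf gives $v\le\kappa|xy|$. In the remaining sectors $v\le\kappa^2y^2$. Hence $v\le\kappa|z|^2$ everywhere.

Also $v\le\frac32|z|^2-\frac12\le-\frac13$ for $|z|\le\frac13$. For fixed $t\ge1$, the three-circles theorem with radii $\frac13,t,3t^2$ yields

$$\max_{|z|\le t}v\le\tfrac12(-\tfrac13+9\kappa t^4).$$

This is negative for small $\kappa$, and then $T_G>t$. □

## B Proofs of Section 3

Put $N=\log m$ and $R=\sigma\sqrt{2N}$. Let $\Omega>0$ solve $\Omega^2+p\Omega^\nu=\log n$, so that $\Omega\asymp\sqrt N$. Constants do not depend on $n$ or $m$, and all statements are for large $m$.

### B.1 Upper bounds

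**Lemma B.1.** *In case (G) let $f,g\in\mathcal E_\sigma$. In case (L) let $f=f_0$ and $g\in\mathcal E$. Suppose that $D(f,g)\le8\sqrt{N/m}$, and fix $K\ge2$. Then, uniformly,*

$$\big|\log|\mathcal Fg(\omega)|+\tfrac12\omega^2\big|\le C\log N\ \ (\omega^2\le KN),\qquad|\mathcal Fg(\omega)|\le N^Cm^{-K/2}\ \ (\omega^2\ge KN),\tag{B.1}$$

$$|\mathcal Fg(\omega)-\mathcal Ff(\omega)|\le m^{U(\omega/\sqrt N)+o(1)}\quad(\omega^2\le KN).\tag{B.2}$$

*Proof.* Let $Q(x)=\int_{-\infty}^x(g-f)$, and let $J$ be the half-line from $x$ pointing away from zero. Then $|Q(x)|=|g(J)-f(J)|\le D(f,g)\{\sqrt{f(J)}+\sqrt{g(J)}\}$.

*Case (G).* Here (B.1) follows from (2.1). We have

$$|Q(x)|\le C\min\{\sqrt{N/m}\,e^{-x^2/(4\sigma^2)},\ e^{-x^2/(2\sigma^2)}\}.$$

So $G=\mathcal FQ$ is entire, and

$$|G(\omega+iy)|\le C\sqrt N\min\{m^{-1/2}e^{\sigma^2y^2},\ e^{\sigma^2y^2/2}\}.$$

Since $\mathcal F(g-f)=-i\omega G$, we also have $|G(\omega)|\le C(2+|\omega|)^de^{-\omega^2/2}$ on $\mathbb R$. For $C'$ large, the function

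$$\Big(1-\frac1N\Big)\frac{\log|G(\sqrt Nz)|}N-\frac{\sigma^2\operatorname{Re}z^2}{2N}-\frac{C'\log N}N$$

is therefore admissible. On the real line, the term $-(\sigma^2-1)x^2/(2N)$ absorbs the polynomial factor. This function is at most $U$, which gives (B.2).

*Case (L).* For $|x|\le R$, both $f(J)$ and $g(J)$ are at most $m^{o(1)}e^{-x^2/(2\sigma^2)}$. Thus $|Q(x)|\le m^{-1/2+o(1)}e^{-x^2/(4\sigma^2)}$ on $[-R,R]$, and both laws have mass at most $m^{-1+o(1)}$ outside this interval. Put $G(\zeta)=\int_{-R}^Re^{i\zeta x}Q(x)\,dx$. Direct estimation and integration by parts give

$$|G(\omega+iy)|\le m^{-1/2+o(1)}e^{\sigma^2y^2},\qquad|\mathcal F(g-f)(\omega)+i\omega G(\omega)|\le m^{-1+o(1)}.\tag{B.3}$$

At $\omega^2=N/8$ and $\omega^2=N/2$ it follows that $\mathcal Fg/\mathcal Ff\to1$. Let $\tau,\beta$ be parameters for $g$ in (2.1). The function $\log(2\tau|\omega|^{\beta-2})$ is affine in $\log|\omega|$, and it is $O(N^{-1}\log N)$ at these two points. It is therefore $O\big(N^{-1}\log N\,(1+|\log(\omega^2/N)|)\big)$ everywhere.

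Hence $\tau|\omega|^\beta=\omega^2/2+O(\log N)$ for $1\le\omega^2\le KN$, and trivially also for $|\omega|\le1$. For $\omega^2\geq KN$, the bound $-\tau|\omega|^\beta+d\log(2+|\omega|)$ decreases in $|\omega|$. This proves (B.1).

By (B.1) and (B.3), $|G(\omega)|\le m^{o(1)}\max\{e^{-\omega^2/2},1/m\}$ on $\mathbb R$. So $N^{-1}\log|G(\sqrt Nz)|$ becomes admissible after subtracting a constant that is $o(1)$. Since the constant $-1$ is admissible, $U\ge-1$, and (B.3) gives (B.2). □

**Proof of the upper bounds in Theorems 3.1 and 3.2.** For a fixed half-line, Chernoff's bound gives

$$\mathbb P\big(|\sqrt{P_m(J)}-\sqrt{f_\varepsilon(J)}|>x\big)\le2e^{-mx^2},$$

because the Kullback divergence dominates the squared Hellinger distance. Apply this with $x=2\sqrt{N/m}$ to left and right half-lines of probability $j/m$, and use monotonicity in between. With probability at least $1-m^{-2}$ we get $D(P_m,f_\varepsilon)\le3\sqrt{N/m}$, and hence $D(\hat f_\varepsilon,f_\varepsilon)\le7\sqrt{N/m}$. The complementary event contributes at most $4\rho^2m^{-2}$ to the risk. This is negligible, as $e(q)\le1$ by (A.2).

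On the good event apply Lemma B.1 with $K>2\vee\mu^{-1}$. In case (L), apply it both to $g=\hat f_\varepsilon$ and to $g=f_\varepsilon$. With $\lambda=\mathcal Ff_\varepsilon$ and $t=|\omega|/\sqrt N\le\sqrt K$,

$$|\lambda(\omega)/\hat\lambda(\omega)-1|\le\min\{N^C,\ m^{U(t)+t^2/2+o(1)}\}.\tag{B.4}$$

Let $A=\{|\hat\lambda|^2\ge b^p/n\}$. By (B.1), $[-\Omega_-,\Omega_-]\subset A\subset[-\Omega_+,\Omega_+]$, where $\Omega_\pm^2+p\Omega_\pm^\nu=\log n\pm C\log N$. In particular $\Omega_\pm\sim\Omega$.

The last step of (3.1) is the projection onto a ball containing $f_X$, so it does not increase the loss. Conditionally on the error sample, $2\pi$ times the risk is therefore at most

$$\int_{A^c}b^s|\mathcal Ff_X|^2+\frac1n\int_A\frac{b^s}{|\hat\lambda|^2}+\int_Ab^s|\mathcal Ff_X|^2\Big|\frac\lambda{\hat\lambda}-1\Big|^2 .$$

The first term is at most $Ce^{-q\Omega_-^\nu}$. The second is at most $N^Cn^{-1}e^{\Omega_+^2+s\Omega_+^\nu}\le N^{C'}e^{-q\Omega_+^\nu}$. The third is at most $C\sup_Ab^{-q}|\lambda/\hat\lambda-1|^2$.

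If $\nu=2$, this supremum is at most $m^{-e(q)+o(1)}$. To see this, use the second bound of (B.4) for $t\le T$ and the first for $t>T$.

If $\nu<2$, fix a small $\eta>0$. By upper semicontinuity, $U(t)+t^2/2\le-c_\eta<0$ on $[0,T-\eta]$. The supremum is then at most $m^{-c_\eta}+N^C\exp\{-q(T-\eta)^\nu N^{\nu/2}\}$. Letting $\eta\to0$ completes the proof. □

### B.2 Lower bounds

In case (G), let $f_0$ be a contaminated normal density from Example 2.1, so that $c'e^{-x^2/(2\sigma^2)}\le f_0\le\frac12e^{-x^2/(2\sigma^2)}$. In both cases write $\lambda_0=\mathcal Ff_0$.

Put $[f]=\sup_x(1+x^2)|f(x)|$. Then

$$[f\star g]\le C[f][g],\qquad[\mathcal F^{-1}\Phi]\le\|\Phi\|_{L^1}+\|\Phi''\|_{L^1}.\tag{B.5}$$

Fix a density $k\asymp(1+x^2)^{-1}$ with $\mathcal Fk$ supported in $[-1,1]$ and $\|k\|_p\le\rho/2$. One is obtained by averaging $(1-\cos x)/(\pi x^2)$ with its translate by $\pi$ and dilating. Let $c_m=0$ in case (G) and $c_m=1/(7m)$ in case (L).

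We use the following one-dimensional case of the extension theorem of Ohsawa and Takegoshi (1987). *If $\Psi$ is subharmonic on $\mathbb C$ and $\Psi(\omega_*)>-\infty$, there is an entire function $G_0$ with $G_0(\omega_*)=e^{\Psi(\omega_*)}$ and*

$$\int_{\mathbb C}|G_0|^2e^{-2\Psi}(1+|\zeta-\omega_*|^2)^{-2}\,dA(\zeta)\le C,$$

*where $C$ is an absolute constant.* The mean value inequality then gives

$$|G_0(\zeta)|\le C(1+|\zeta-\omega_*|^2)\exp\sup_{\mathbb D(\zeta,1)}\Psi.\tag{B.6}$$

**Lemma B.2.** *Fix $t\in(0,T]$ and $\eta\in(0,1/4)$. There are a real function $h$ with $[h]\to0$ and a frequency $\omega_0>0$ with $(t^2\wedge1)N\le\omega_0^2\le(1+4\eta)t^2N$ such that:*

*(a) $f_1=(1-c_m)f_0+c_mk+h$ belongs to $\mathcal E_\sigma$ in case (G) and to $\mathcal E$ in case (L), and $\mathsf H^2(f_1,f_0)\le1/m$.*

*(b) The ratio $\psi=\mathcal Fh/\lambda_0$ satisfies $\sup|\psi|\le1/N$. Moreover $|\psi(\omega_0)|\ge m^{U(t)+t^2/2-2\eta}$ if $t<T$, and $|\psi(\omega_0)|=1/N$ if $t=T$.*

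*(c) On $[\omega_0-2,\omega_0+2]$, $\mathcal Fh$ agrees with an entire function that is bounded by 1 on $\{|\operatorname{Im}\zeta|\le1\}$.*

*Proof.*

*Step 1: an entire function.* Let $M=(1+3\eta)N$, so that $(1+\eta)N\le(1-\eta)M\le(1+2\eta)N$. Take $G_0$ as above for $\Psi(\zeta)=(1-\eta)MU(\zeta/\sqrt M)$ and $\omega_*=t\sqrt M$. For a small fixed $\delta>0$, put

$$G(\zeta)=\zeta\,e^{-(\delta+\eta/2)\zeta^2}G_0(\zeta),\qquad g=\mathcal F^{-1}G .$$

By (A.3), (B.6) and Cauchy's estimates, uniformly in real $\omega$,

$$|G|+|G'|+|G''|\le\exp\{-M\,\Pi(\omega/\sqrt M)-\delta\omega^2+o(N+\omega^2)\}.\tag{B.7}$$

Since $U(t)+t^2/2\le0$, we also have

$$|G(\omega_*)|\,e^{\omega_*^2/2}\ge m^{(1+2\eta)(U(t)+t^2/2)}e^{-\delta\omega_*^2}.\tag{B.8}$$

*Step 2: spatial decay.* If $\delta<\eta/2$, then $(1-\eta)\sigma^2+\eta/2+\delta<\sigma^2$. The planar constraint and (B.6) therefore give, for all real $y$,

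$$\int|G(\omega+iy)|\,d\omega\le CN^{3/2}m^{-(1+\eta)/2}e^{\sigma^2y^2}.$$

Shifting the contour to $y=-x/(2\sigma^2)$ yields $|g(x)|\le CN^{3/2}m^{-(1+\eta)/2}e^{-x^2/(4\sigma^2)}$.

In case (G), require also $\delta<\eta(\sigma^2-1)/4$, and put $\sigma_1^2=\sigma^2-\eta(\sigma^2-1)/2$. The constraint $U\le\sigma^2y^2/2$ gives in the same way $|g(x)|\le CN^{3/2}e^{-x^2/(2\sigma_1^2)}$.

Hence there is $\kappa\in(0,\eta/8]$, independent of $\delta$, such that

$$|g(x)|\le m^{-2\kappa-1/2}e^{-x^2/(4\sigma^2)},\qquad\text{and in case (G)}\quad|g(x)|\le m^{-2\kappa}e^{-x^2/(2\sigma^2)}.\tag{B.9}$$

For the second inequality, use the first estimate on $|x|\le R$ and the estimate with $\sigma_1$ on $|x|>R$. Now decrease $\delta$ so that $\delta\omega_*^2\le\kappa N/2$.

*Step 3: normalization.* In case (G) let $g_1=g$. In case (L) let $g_1=\mathcal F^{-1}(\chi G)$. Here $\chi$ is an even cut-off, equal to 1 for $|\omega|\le\sqrt{2M}$ and to 0 for $|\omega|\ge\sqrt{2M}+1$, with two uniformly bounded derivatives. By (B.5) and (B.7),

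$$[g_1-g]\le m^{-1-3\eta+o(1)}.\tag{B.10}$$

Let $g_2$ be the real or the imaginary part of $g_1$, chosen so that $|\mathcal Fg_2(\omega_*)|\ge|G(\omega_*)|/2$. It has integral zero, as $G(0)=0$. By (B.7), in both cases,

$$|\mathcal Fg_2(\omega)/\lambda_0(\omega)|\le\exp\{-\delta\omega^2+o(N+\omega^2)\}.\tag{B.11}$$

So the left side has a maximum $\Lambda\le m^{o(1)}$. Define

$$h=\frac{g_2}{N\max(\Lambda,m^{-\kappa})}.$$

Then $\sup|\psi|\le1/N$ and $[h]\le Cm^{-1/2-\kappa}$.

If $t<T$, take $\omega_0=\omega_*$. Then (b) follows from (B.8) and (A.2).

If $t=T$, then (B.8) gives $\Lambda\ge m^{-o(1)}e^{-\delta\omega_*^2}\ge m^{-\kappa}$. Let $\omega_0\ge0$ be a point where $\Lambda$ is attained, so that $|\psi(\omega_0)|=1/N$. By (B.11), $\omega_0^2\le(1+o(1))\omega_*^2$. Since $|\mathcal Fh|\le Cm^{-1/2-\kappa}$, we also have $\omega_0^2\ge N$. This proves (b).

In case (L), $T^2\le4/\pi$ implies $\omega_0+2\le\sqrt{2M}$, so the cut-off equals 1 on $[\omega_0-2,\omega_0+2]$. In both cases (c) now follows from (B.9).

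*Step 4: the alternative law.* The function $f_1$ has integral one, and

$$\Delta:=\mathcal Ff_1/\lambda_0-1=-c_m+c_m\mathcal Fk/\lambda_0+\psi\tag{B.12}$$

tends to zero uniformly. Since $d_0<d$, $f_1$ satisfies (2.1) with $(\tau,\beta)=(1/2,2)$.

In case (G), (B.9) gives $|h|\le f_0$ and $\int h^2/f_0=o(1/m)$. This proves (a).

In case (L), (B.9) and (B.10) give $|h|\le h_1+c_mk$, where

$$h_1(x)=m^{-1/2-\kappa}e^{-x^2/(4\sigma^2)}\mathbb 1\{|x|\le R\}.$$

On $[-R,R]$ we have $f_0\ge m^{-o(1)}e^{-x^2/(2\sigma^2)}$. Hence $h_1\le f_0/2$, so $f_1\ge0$, and $\int h_1^2/f_0=o(1/m)$. Finally $|f_1-f_0|\le h_1+c_m(f_0+2k)$, and

$$(\sqrt{f_1}-\sqrt{f_0})^2\le\min\Big\{|f_1-f_0|,\frac{(f_1-f_0)^2}{f_0}\Big\}\le\frac{4h_1^2}{f_0}+2c_m(f_0+2k).$$

The integral of the right side is $6c_m+o(1/m)\le1/m$. □

Two further devices are needed. Let $\omega_1\asymp\sqrt N$.

*Local constancy.* Suppose that $\Phi$ is entire, with $\Phi(\omega_1)\neq0$. Suppose also that $|\Phi/\Phi(\omega_1)|$ is at most $N^C$ on the real diameter of $\mathbb D(\omega_1,1/N)$, and at most $e^{CN}$ on the disc. By (A.1) it is at most $e^{2C}N^C$ on $\mathbb D(\omega_1,N^{-2})$. Schwarz's lemma then gives

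$$|\Phi/\Phi(\omega_1)-1|\le\tfrac14\quad\text{on }\mathbb D(\omega_1,2r),\qquad r=N^{-C-3}.\tag{B.13}$$

This applies to $\lambda_0$, by (2.1) and the Gaussian tails of $f_0$.

*A perturbation of the target.* Let $B\neq0$ be a smooth, even, real function supported in $[-1,1]$. For $r=N^{-C}$ with $C\ge1$, define $w$ by

$$\mathcal Fw(\omega)=b(\omega_1)^{-p/2}\Big\{B\Big(\frac{\omega-\omega_1}r\Big)+B\Big(\frac{\omega+\omega_1}r\Big)\Big\}.$$

Then $w$ is real, has integral zero, and

$$[w]\le Cr^{-1}b(\omega_1)^{-p/2}\to0,\qquad\|w\|_p^2\asymp r,\qquad\|w\|_s^2\asymp r\,b(\omega_1)^{-q}.\tag{B.14}$$

In particular $k+w\in\mathcal S$.

**Proof of the lower bounds in Theorems 3.1 and 3.2.**

*The term in $m$.* Take $h$ from Lemma B.2, and let $\omega_1$ maximize $|\psi(\omega)|e^{-N|\omega-\omega_0|}$. By (b) and (A.2),

$$|\psi(\omega_1)|\ge|\psi(\omega_0)|\ge m^{-1/2-2\eta}.$$

It follows that $|\omega_1-\omega_0|\le1$ and $c_m=o(|\psi(\omega_1)|)$. Moreover $|\psi|\le e|\psi(\omega_1)|$ within distance $1/N$ of $\omega_1$.

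By (c), (B.13) therefore applies to the extension of $\mathcal Fh$ as well as to $\lambda_0$, with a common $r$. So $\Delta$, which equals $\psi-c_m$ near $\omega_1$, extends analytically to $\mathbb D(\omega_1,2r)$, with $|\Delta|\asymp|\psi(\omega_1)|$ there.

With this $\omega_1$ and $r$, set

$$f_X^1=k+w,\qquad f_X^0=f_X^1+\mathcal F^{-1}(\Delta\,\mathcal Fk)+\mathcal F^{-1}(\Delta\,\mathcal Fw).$$

We check that $f_X^0\in\mathcal S$. Its second term equals $k\star j\star(f_1-f_0)$, where $j$ is a fixed Schwartz function with $\mathcal Fj=1/\lambda_0$ on $[-1,1]$. By (B.5) this term tends to zero in the norm $[\cdot]$. So does the third term, by (B.5) and Cauchy's estimates for $\Delta$. Both terms are real, have integral zero, and tend to zero in $\|\cdot\|_p$, because $\sup|\Delta|\to0$. Hence $f_X^0\in\mathcal S$.

By (B.12), $f_X^0\star f_0=f_X^1\star f_1$. The $Y$-sample thus has the same law under both hypotheses. The Hellinger affinity of the error samples is at least $(1-1/(2m))^m\ge\frac12$. By Le Cam's two-point inequality, the minimax risk is at least

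$$c\,\|f_X^0-f_X^1\|_s^2\ge N^{-C}e^{-q\omega_1^\nu}|\psi(\omega_0)|^2 .$$

If $\nu<2$, take $t=T$ and let $\eta\to0$. This gives the lower bound $\exp\{-(q+o(1))(2\theta N)^{\nu/2}\}$.

If $\nu=2$, letting $\eta\to0$ gives $m^{-\{(q-1)t^2-2U(t)\}-o(1)}$ for every $t\in(0,T]$. By (A.2), $U$ is continuous at zero on the real line. So the infimum of the exponent over $(0,T]$ is $e(q)$.

*The term in $n$.* Keep the error law equal to $f_0$, and compare $k$ with $k+w$, where $\omega_1=\Omega+1$ and $r$ is given by (B.13) for $\lambda_0$. By (B.5) and Cauchy's estimates,

$$[w\star f_0]^2\le N^Cb(\omega_1)^{-p}e^{-\omega_1^2}\le N^Ce^{-2\Omega}/n=o(1/n).$$

Since $k\star f_0\ge c(1+x^2)^{-1}$, the $\chi^2$ divergence between the two laws of $Y$ is $o(1/n)$. By (B.14), the risk is at least $\exp\{-(q+o(1))\Omega^\nu\}$, even if $f_0$ is known.

Finally, $\Omega^\nu\sim(\log n)^{\nu/2}$ if $\nu<2$, and $\Omega^2=\log n/(p+1)$ if $\nu=2$. The larger of the two lower bounds is the stated rate. □

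## C Proofs of Section 4

**Proof of Proposition 4.1.** Take $f_X=k+w$, with $\omega_1=\sqrt N+2$ and $r=1/N$, and write $\lambda=\mathcal Ff_\varepsilon$. Uniformly on the support of $\mathcal Fw$, we have $\sqrt m|\lambda|\to0$ and $\operatorname{Var}\cos(\omega\varepsilon)\to\frac12$. The Berry–Esseen inequality for $\operatorname{Re}\hat\psi_\varepsilon(\omega)$ shows that $|\hat\psi_\varepsilon(\omega)|\ge2C_0|\lambda(\omega)|$ with probability at least $\frac12$. On this event $|W\lambda/\hat\psi_\varepsilon|\le\frac12$.

Jensen's inequality, conditionally on the errors, gives $\mathbb E|\mathcal F\check f-\mathcal Ff_X|^2\ge|\mathcal Fw|^2/8$ at each such frequency. Integrate against $b^s$ and use (B.14). □

**Proof of Corollary 4.2.** We have $I=q$ if and only if $2\theta\mu\ge1$. Apply Theorems 3.1 and 3.2 and Propositions 2.1 and 4.1. □

**Proof of Corollary 4.3.** Let $E(t)=(q-1)t^2-2U(t)$. Then $E(0)=1$ and $E(T)=2\theta q$. On $[0,T]$, the two obstacles give $E(t)\ge\max\{1+(q-1)t^2,\ qt^2\}$.

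If $q\ge1$, it follows that $e(q)=1$. If $q<1$, it follows that $E(t)>q$ for $t\ne1$. Since $T>1$, we have $U(1)<-\frac12$, so $E(1)>q$ as well. The minimum is attained, and hence $e(q)>q$. The remaining claims are Theorems 3.1 and 3.2 and Proposition 4.1. □
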